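# Fast Distance Oracles Without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance oracle stores points $x_1,\dots,x_n\in\mathbb R^d$ and, given a query $q$, estimates all the distances $\|q-x_i\|$. Deng, Song, Weinstein and Zhang built a $(1+\epsilon)$-approximate oracle for symmetric norms. Its cost per point depends on the norm and is about $d$ for $\ell_\infty$. They asked whether symmetry can be dropped.

We give a $(3+\epsilon)$-approximate oracle for *every monotone norm*, using the norm only as a black box. If the norm can be evaluated in $\tilde O(d)$ time, all $n$ distances are estimated in $\tilde O(n+d)$ time, with $\tilde O(nd)$ space and $\tilde O(nd\min\{n,d\})$ preprocessing. The factor $3$ is optimal for black-box access: any smaller constant requires $\Omega(n)$ norm evaluations per query, even after $e^{\Omega(d)}$ evaluations in preprocessing, for $n$ up to $e^{\Omega(d)}$. For each fixed $k$, we also obtain update time $\tilde O(d^{1+1/k})$ at approximation $2^{k+1}-1+\epsilon$.

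Finally, for every fixed $\alpha>0$, *every* norm that can be evaluated in polynomial time has a static constant-factor oracle with query time $\tilde O(\mathrm{poly}(d)+nd^\alpha)$. All upper bounds are randomized, assume non-adaptive inputs, and depend polylogarithmically on aspect ratios.

## 1 Introduction

Similarity search, clustering and classification often compare one new vector with many stored ones. Computing the $n$ distances separately takes at least $nd$ time, although the query and the answer together have size only $n+d$.

The standard remedy is to replace each vector by a short sketch. Building on [BBC+17], Deng, Song, Weinstein and Zhang [DSWZ22] did this for all *symmetric* norms, those invariant under permutations and sign changes of the coordinates. They obtain approximation $1+\epsilon$, update time $\tilde O(d)$ and query time $\tilde O(d+n\cdot\mathrm{mmc}^2)$, where $\mathrm{mmc}$ is the maximum modulus of concentration of the norm. They ask whether the dependence on $\mathrm{mmc}$ is necessary, and whether non-symmetric norms can be handled.

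Data-oblivious sketches cannot give a general answer. Already for $\ell_\infty$ they need $\Omega(d)$ bits at every constant approximation [BJKS04]. Symmetry is also a fragile assumption, since giving different weights to different features destroys it.

Nearest neighbor search, which asks for just one point, has been studied for wider classes of norms. Query time sublinear in $n$ is known with approximation $O(\log\log d)$ for $\ell_\infty$ [Ind01], $\mathrm{poly}(\log\log n)$ for symmetric norms [ANN+17], and $d^{o(1)}$ for general norms [ANN+18]. Herold et al. [HNS+25] and White and Zhang [WZ26] instead seek query time independent of $d$. For $\ell_\infty$, the latter find a $3$-approximate nearest neighbor in $O(n^2)$ time and an $O(c^{\log_23})$-approximate one in $\tilde O(n^{1+1/c})$ time. The factor $3$ also governs the selection of one hypothesis in total variation distance [Yat85, DL01, BKM19], for which near-linear algorithms are known [ABS24, Zou26].

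We mainly consider *monotone* norms, for which $|x|\le|y|$ coordinatewise implies $\|x\|\le\|y\|$. They include all symmetric norms, their weighted versions, mixed norms $\ell_p(\ell_q)$, overlapping group norms, and the norms induced by monotone submodular functions. Such a norm may take exponentially many bits to describe, so we treat it as a black box.

> *How accurately can all $n$ distances be estimated in nearly $n+d$ time, given only that the norm is monotone?*

**Definition 1.1 (Distance oracle).** A $c$-approximate distance oracle supports the following operations.

- **Init**$(x_1,\dots,x_n)$ stores $n$ points of $\mathbb R^d$.
- **Update**$(i,z)$ replaces $x_i$ by $z$.
- **Query**$(q,S)$, for $S\subseteq[n]$, returns numbers with $\|q-x_i\|\le\mathrm{dst}_i\le c\|q-x_i\|$ for all $i\in S$.

A *static* oracle omits Update.

**Model.** We use a real RAM with random reals. A *call* evaluates the norm at one vector and takes time $\tau\ge d$. The input is a sequence of at most $Q$ operations, fixed independently of the algorithm's randomness. Any two distinct vectors in the sequence have distance in $[1,\Phi]$. With probability $1-\delta$, all answers must be correct.

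**Notations.** We write $[n]=\{1,\dots,n\}$. Absolute values, inequalities and the product $\circ$ of vectors are coordinatewise. The indicator vector of $S$ is $\mathbf 1_S$. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(ndQ\Phi/\delta)$. The integer $k\ge1$ is a constant, and $\epsilon\in(0,1)$.

### 1.1 Our Results

**Theorem 1.2 (Main result, special case of Theorem B.1).** *Let $\|\cdot\|$ be a monotone norm with $\tau=\tilde O(d)$, and let $m=\min\{n,d\}$. In the model above there is a $(2^{k+1}-1+\epsilon)$-approximate distance oracle with $\tilde O(nd)$ space and these worst-case times:*

- ***Init:*** *$\tilde O(nd\,m^{1/k})$;*
- ***Update:*** *$\tilde O(d\,m^{1/k})$;*
- ***Query:*** *$\tilde O(n+d)$, for all $n$ distances together.*

*For $k=1$ the approximation is $3+\epsilon$.*

Up to the hidden factors, the query time is the time to read $q$ and write the answer. With $\tilde O(nd+n^2)$ space, Theorem B.1 answers a subset query in $\tilde O(\tau+|S|)$ time with only $\tilde O(1)$ calls. Below approximation $3$, the required number of calls jumps to linear.

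**Theorem 1.3 (Black-box lower bound).** *For every $c<3$ there is $\beta>0$ such that the following holds for all large $d$ and all $n\le e^{\beta d}$. Suppose a static $c$-approximate oracle works for every monotone norm given as a black box, succeeds with probability $2/3$, and makes at most $e^{\beta d}$ calls in Init. Then it makes at least $\beta n$ calls on some query. This holds with unlimited space and computation, and even if calls also return subgradients.*

Thus, below $3$, evaluating every distance is optimal up to a constant factor in the black-box model. The proof uses no complexity conjecture. Our last result removes monotonicity too.

**Theorem 1.4 (Arbitrary norms).** *Let $\|\cdot\|$ be any norm with $\tau\le\mathrm{poly}(d)$ and $\Phi^{-1}\|z\|_2\le\|z\|\le\Phi\|z\|_2$. In the model above there is a static $(12\cdot4^k)$-approximate oracle with space and preprocessing time $\tilde O(n\cdot\mathrm{poly}(d))$ and query time $\tilde O(\mathrm{poly}(d)+n\,d^{3/k})$.*

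| Norm | [DSWZ22], factor $1+\epsilon$ | This paper | Our factor |
|---|---|---|---|
| $\ell_p$, $p>2$ | $d^{1-2/p}$ | $1$ | $3+\epsilon$ |
| $\ell_\infty$ | $d$ | $1$ | $3+\epsilon$ |
| top-$K$ | $d/K$ | $1$ | $3+\epsilon$ |
| any monotone norm | not covered | $1$ | $3+\epsilon$ |
| any norm (static) | not covered | $d^{3/k}$ | $12\cdot4^k$ |

*Table 1: Query time per point, up to $\tilde O$ factors, under the hypotheses of Theorems 1.2 and 1.4.*

These results answer the question of [DSWZ22] about non-symmetric norms for constant approximation. They also show that no dependence on $\mathrm{mmc}$ is needed above factor $3$. For symmetric norms, their oracle remains more accurate than ours and has faster preprocessing and updates.

**Roadmap.** Section 2 explains the ideas, and Section 3 constructs our basic tool. Section 4 presents the oracle and bounds its cost. Section 5 proves correctness, and Section 6 concludes. The appendix contains the general form of Theorem 1.2 and the proofs of Theorems 1.3 and 1.4.

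## 2 Technique Overview

Fix a radius $R$. For every $i$ we want to establish either $\|q-x_i\|\gtrsim R$ or $\|q-x_i\|\lesssim3R$.

**Pairwise comparisons.** If $\|x_i-x_j\|>2R$, then one of the two points is farther than $R$ from $q$. A linear functional that witnesses their distance tells us which one. This is the Scheffé comparison of hypothesis selection [DL01]. In $\ell_\infty$ the functional is a single coordinate, as used in [WZ26].

Such comparisons leave a set $A$ of diameter about $2R$. Measuring the distance from $q$ to one member of $A$ then decides all of $A$, but only within a factor $5$. We therefore need comparisons that are fast in every monotone norm, and a way to get from $5$ to $3$.

**Technique I: sparse tests from norm values.** Suppose $f\ge0$ is a functional witnessing the norm of $z\ge0$. We sample coordinates $t$ with probability proportional to $f_tz_t$. To test a vector $y$, we average the ratios $|y_t|/z_t$, capped at a constant. The cap gives concentration and preserves the triangle inequality.

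Truncated importance sampling appears in the $\ell_p$ comparators of [HNS+25], and coordinate sampling for dual pairs appears in [ABF23]. Here the difficulty is that $f$ is unknown. We draw each sample with $O(\log d)$ calls, without ever computing $f$. The random perturbation we use follows the approach to finite differences in [LSV18].

**Technique II: trimmed averages.** Let $w$ be the average of the vectors $|q-x_i|$ over $i\in A$. If $\|w\|\le R$, all of $A$ is within $3R$ of $q$. If $\|w\|$ is noticeably larger than $R$, a functional witnessing this shows that many points of $A$ are far.

Computing $w$ takes $|A|d$ time. A small sample does not replace it, because the resulting functional may witness only the sampled points. Our remedy is to discard the largest few sampled values *separately in each coordinate*. The resulting vector is dominated coordinatewise by a capped average over all of $A$, so every test built from it works on many points. The factor $3$ survives the trimming.

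**Technique III: reusing answers.** The query procedure needs a test for each distant pair of stored points. It returns tests of the same form for the pairs $(q,x_i)$. We can therefore build large tables by querying small ones. Each such step turns approximation $c$ into $2c+1$, which gives the sequence $3,7,15,\dots$.

## 3 Sparse Test Data Structure

In Sections 3–5 the norm is monotone. Fix $\eta\le1/10$ with $1/\eta$ an integer, and put $M=2/\eta$.

**Lemma 3.1 (Sampling with norm values).** *Given a nonzero $z\ge0$, one can use $O(\log d)$ calls to sample a coordinate $t$ with $z_t>0$ such that, for every $y\in\mathbb R^d$,*
$$\mathbb E\,\frac{|y_t|}{z_t}\le(1+\eta)\frac{\|y\|}{\|z\|}.$$

*Proof.* Put $a=\eta/3$ and $h=a^2/d$. Draw $u$ uniformly from $[1,1+a]^d$. For $0\le t\le d$, define
$$v^{(t)}=z\circ(u+h\mathbf 1_{[t]}),\qquad p_t=\|v^{(t)}\|.$$
By monotonicity, $p_0\le\dots\le p_d$. Since $v^{(d)}\ge(1+\frac h{1+a})v^{(0)}$ and $v^{(0)}\ge z$,
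$$p_d-p_0\ge\frac{h\|z\|}{1+a}.\tag{1}$$
Draw $\theta$ uniformly from $(p_0,p_d]$, and find the least $t$ with $p_t\ge\theta$ by binary search. Given $u$, this returns $t$ with probability $(p_t-p_{t-1})/(p_d-p_0)$, which is zero if $z_t=0$.

For the analysis, let $g(v)$ be the subgradient of the norm at $v$ of least Euclidean length. Convexity gives
$$p_t-p_{t-1}\le hz_t\,|g_t(v^{(t)})|.\tag{2}$$
Let $f=\mathbb E\,|g(z\circ u')|$, where $u'$ is uniform on the larger cube $[1,1+a+h]^d$. Every subgradient satisfies $\langle g,y\rangle\le\|y\|$ for all $y$, and sign changes preserve the norm. Hence $\langle f,|y|\rangle\le\|y\|$.

For each $t$, the vector $u+h\mathbf 1_{[t]}$ is uniform on a subcube of the larger cube. The ratio of the volumes is $(1+h/a)^d\le e^a$. Therefore $\mathbb E\,|g_t(v^{(t)})|\le e^af_t$. With (1) and (2), this gives
$$\Pr[t]\le(1+a)e^a\frac{z_tf_t}{\|z\|}\le(1+\eta)\frac{z_tf_t}{\|z\|}.$$
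Multiply by $|y_t|/z_t$ and sum over the support of $z$. ∎

**Definition 3.2 (Test).** Let $z\ge0$ and $\rho>0$ satisfy $\|z\|\ge(1+\eta)\rho$. The procedure **MakeTest**$(z,\rho)$ draws $t_1,\dots,t_s$ independently by Lemma 3.1 and returns the function
$$L(y)=\frac\rho s\sum_{a=1}^s\min\Big\{\frac{|y_{t_a}|}{z_{t_a}},\,M\Big\}.$$

A test takes $O(s\log d)$ calls to build and $O(s)$ words to store. Evaluating $L(q-x_i)$ takes $O(s)$ time, since it reads only $s$ coordinates.

**Lemma 3.3 (Properties of tests).** *Every test satisfies*
$$L(y)=L(|y|),\qquad L(y+y')\le L(y)+L(y'),\qquad 0\le L\le M\rho,\qquad L(z)=\rho.$$
*If $\rho\le2^kr$, then for each fixed $y$,*
$$\Pr\big[L(y)>\|y\|+\eta r\big]\le\exp\big(-s\eta^4/(2\cdot4^k)\big).$$

*Proof.* The deterministic properties follow from the definition and the subadditivity of $u\mapsto\min\{|u|,M\}$. The value $L(y)$ is an average of $s$ independent variables in $[0,M\rho]$. By Lemma 3.1, their mean is at most $\rho(1+\eta)\|y\|/\|z\|\le\|y\|$. Apply Hoeffding's inequality (Fact A.1). ∎

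**Definition 3.4 (Labels and tables).** An *$(R,U)$-label* for a vector $y$ is one of the following:

- a test $L$ with $L(y)\ge R$;
- the symbol Near, in which case $\|y\|\le U$ must hold.

An *$(R,U)$-table* for a set of indices stores such a label for $x_i-x_j$, for each unordered pair $\{i,j\}$. Diagonal entries are Near.

## 4 Running Time and Space of Our Algorithm

The central procedure takes a $(2R,U)$-table on a set containing $A$, and a new point $q$. It produces an $(R,U')$-label for each $q-x_i$ with $i\in A$, where
$$U'=\frac{(1+\eta)^2R+U}{1-2\eta}.\tag{3}$$
Write $y_i=|q-x_i|$. We compute this vector in full only for sampled indices. Let $J$ be the least multiple of $1/\eta$ that is at least $2\eta^{-2}\ln(8d)$. The parameters $1/\eta$, $s$ and $H$ are fixed in Lemma 5.4, and all are $\tilde O(1)$.

**Algorithm 1: Extend$(q,A)$.** Repeat the following round $H$ times, or until $A$ is empty.

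1. Draw $j_1,\dots,j_J$ independently and uniformly from $A$.
2. For each coordinate $t$, let $w_t$ be $1/J$ times the sum of the $(1-\eta)J$ smallest values among $y_{j_1,t},\dots,y_{j_J,t}$.
3. Call the round *heavy* if $\|w\|>(1+\eta)^2R$. In that case, set $L=\text{MakeTest}(w,(1+\eta)R)$.
4. For each $i\in A$, apply the first applicable rule, if there is one.
   - **(I)** If the entry $\{i,j_1\}$ is a test $L'$ with $L'(y_i)\ge R$, give $i$ the label $L'$.
   - **(II)** If the round is heavy and $L(y_i)\ge R$, give $i$ the label $L$.
   - **(III)** If the round is not heavy and $\{i,j_a\}$ is Near for at least $(1-\eta)J$ values of $a$, give $i$ the label Near.
5. Remove the labeled indices from $A$.

If indices remain at the end, the procedure *fails* and labels them Near.

**The hierarchy.** Fix $m\in[n]$ and let $B=\lceil m^{1/k}\rceil$. Split $[n]$ into $\lceil n/m\rceil$ *blocks* of at most $m$ indices. For each $l\in[k]$, split each block into consecutive *level-$l$ cells* of size $B^l$, the last possibly smaller. A level-$k$ cell is a whole block. For $l\ge2$, a level-$l$ cell is the union of at most $B$ cells of level $l-1$, its *children*.

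Let $\mathcal R$ be the geometric progression of ratio $1+\eta$ that starts at $2^{-k-2}$ and ends at its first term exceeding $2\Phi$. For $r\in\mathcal R$ and $l\le k+1$, put
$$R_l=2^{k+1-l}r,\qquad U_1=(1+\eta)R_1,\qquad U_l=\frac{(1+\eta)^2R_l+U_{l-1}}{1-2\eta}\quad(l\ge2).$$
Then $R_{k+1}=r$, and $U_{k+1}=Cr$ for a number $C$ that does not depend on $r$.

We store the points. For each $r\in\mathcal R$ and $l\in[k]$, we also store an $(R_l,U_l)$-table for every level-$l$ cell. Each entry holds its own copy of its test.

**Algorithm 2: The distance oracle.**

- **Refresh**$(i,l)$. For each $r\in\mathcal R$, rewrite the entries $\{i,j\}$, $j\ne i$, in the level-$l$ cell containing $i$.
  - If $l=1$, evaluate $\|x_i-x_j\|$. Write Near if it is at most $U_1$, and $\text{MakeTest}(|x_i-x_j|,R_1)$ otherwise.
  - If $l\ge2$, use the labels returned by Extend$(x_i,A)$ for each child $A$, run with that child's table.
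- **Init.** For $l=1,\dots,k$ in order, run Refresh$(i,l)$ for all $i$.
- **Update**$(i,z)$. Set $x_i=z$. Run Refresh$(i,l)$ for $l=1,\dots,k$ in order.
- **Query**$(q,S)$. For each $r\in\mathcal R$ and each block $A$ meeting $S$, run Extend$(q,A\cap S)$ with the block's table. For $i\in S$, let $r_i$ be the least radius at which $i$ is labeled Near. Return $Cr_i$ if $r_i$ exists and $Cr_i\ge1$. Otherwise return $0$.

**Lemma 4.1 (Extend time).** *Extend$(q,A)$ makes $\tilde O(1)$ calls and takes $\tilde O(\tau+|A|)$ time.*

*Proof.* In each round, step 2 takes $O(dJ\log J)$ time, step 3 makes $O(s\log d)$ calls, and step 4 takes $O(|A|(s+J))$ time. There are at most $H$ rounds. ∎

**Lemma 4.2 (Init and Update time).** *Update takes $\tilde O(m^{1/k}\tau+m)$ time, and Init takes $\tilde O(n(m^{1/k}\tau+m))$ time.*

*Proof.* We have $|\mathcal R|=\tilde O(1)$. At each radius, Refresh either labels at most $B$ pairs directly, or runs Extend on at most $B$ sets of total size at most $m$. It therefore costs $\tilde O(B\tau+m)$. Update runs it $k$ times, and Init runs it $kn$ times. ∎

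**Lemma 4.3 (Query time and space).** *If $S$ meets $b$ blocks, Query makes $\tilde O(b)$ calls and takes $\tilde O(b\tau+|S|)$ time. The space is $\tilde O(nd+nm)$.*

*Proof.* Sum Lemma 4.1 over blocks and radii. For each radius and level, the tables have at most $nm$ entries in total, each of $O(s)$ words. ∎

## 5 Correctness of Our Algorithm

We first show that the labels assigned in step 4 are always valid.

**Lemma 5.1 (Validity).** *Given a $(2R,U)$-table, rules (I)–(III) assign only $(R,U')$-labels, with $U'$ as in (3).*

*Proof.* Rules (I) and (II) check the required inequality directly.

Suppose rule (III) labels $i$. Let $G$ be the set of $a\in[J]$ for which $\{i,j_a\}$ is Near. For a coordinate $t$, let $G_t$ be the set of $a$ retained in step 2. Both sets have at least $(1-\eta)J$ elements, so $|G\cap G_t|\ge(1-2\eta)J$.

Sum the inequality $y_{i,t}\le y_{j_a,t}+|x_{j_a,t}-x_{i,t}|$ over $a\in G\cap G_t$ and divide by $J$. All terms are nonnegative, so we obtain the vector inequality
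$$(1-2\eta)\,y_i\le w+\frac1J\sum_{a\in G}|x_{j_a}-x_i|.$$
Monotonicity and the triangle inequality give $(1-2\eta)\|y_i\|\le(1+\eta)^2R+U$. ∎

The next lemma is the reason for trimming. It does not involve the norm.

**Lemma 5.2 (Trimmed averages are dominated).** *In any round, with probability at least $3/4$, every coordinate $t$ satisfies*
$$\frac1{|A|}\sum_{i\in A}\min\{y_{i,t},\,Mw_t\}\ge w_t.\tag{4}$$

*Proof.* Let $F_t(u)$ be the fraction of $i\in A$ with $y_{i,t}>u$, and let $\hat F_t(u)$ be the corresponding fraction in the sample. By Fact A.2, we have $|F_t-\hat F_t|\le\eta/2$ everywhere, for all $t$, except with probability $2de^{-J\eta^2/2}\le1/4$. Assume this bound and fix $t$.

Let $u^*$ be the largest retained value. For $u<u^*$, all $\eta J$ discarded values exceed $u$. Thus $\hat F_t(u)>\eta$, and exactly $J(\hat F_t(u)-\eta)$ retained values exceed $u$. It follows that
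$$w_t=\int_0^{u^*}(\hat F_t(u)-\eta)\,du.$$
The left side of (4) equals $\int_0^{Mw_t}F_t(u)\,du$. If $u^*\le Mw_t$, this is at least $\int_0^{u^*}(\hat F_t-\eta/2)\ge w_t$. If $u^*>Mw_t$, then $F_t\ge\eta/2$ on $[0,Mw_t]$, so the integral is at least $Mw_t\eta/2=w_t$. ∎

**Lemma 5.3 (Progress).** *Given a $(2R,U)$-table, each round labels at least an $\eta^2/8$ fraction of $A$ in expectation. Hence Extend fails with probability at most $ne^{-H\eta^2/8}$.*

*Proof.* Let $\gamma$ be the fraction of ordered pairs in $A\times A$ whose entry is a test.

*Case 1: $\gamma\ge\eta/8$.* If the entry $\{i,j\}$ is a test $L'$, Lemma 3.3 gives
$$L'(y_i)+L'(y_j)\ge L'(x_i-x_j)\ge2R.$$
So rule (I) labels $i$ when $j_1=j$, or it labels $j$ when $j_1=i$. The expected labeled fraction is therefore at least $\gamma/2\ge\eta^2/8$.

*Case 2: $\gamma<\eta/8$.* Call $i$ *bad* if $\{i,j_a\}$ is a test for more than $\eta J$ values of $a$. By Markov's inequality, the expected fraction of bad indices is at most $\gamma/\eta<1/8$. So with probability at least $3/4$, at most half of $A$ is bad. With probability at least $1/2$, this event and (4) both hold. Assume they do.

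If the round is not heavy, every index that is not bad gets a label. If the round is heavy, apply (4) at each coordinate used by $L$ to get
$$\frac1{|A|}\sum_{i\in A}L(y_i)\ge(1+\eta)R.$$
Since $L\le M(1+\eta)R$, the fraction of indices with $L(y_i)\ge R$ is at least $\eta/(M(1+\eta))\ge\eta^2/4$. All of them get labels. The expected labeled fraction in Case 2 is thus at least $\eta^2/8$.

After $H$ rounds, $\mathbb E|A|\le n(1-\eta^2/8)^H$, and this bounds the probability that $A$ is nonempty. ∎

**Lemma 5.4 (Query correctness).** *One can choose $1/\eta$, $H$ and $s$, all $\tilde O(1)$, so that with probability $1-\delta$ every answer is $(2^{k+1}-1+\epsilon)$-approximate.*

*Proof.* Induction on $l$ gives $U_l\le(1+\eta)^2(1-2\eta)^{-(l-1)}(R_1+\dots+R_l)$. Hence
$$C\le(1+\eta)^2(1-2\eta)^{-k}(2^{k+1}-1).$$
Choose $\eta=\Theta(\epsilon/(k2^k))$ so that
$$C\,\frac{1+\eta}{1-\eta}\le2^{k+1}-1+\epsilon.\tag{5}$$

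*The tables are valid.* The execution contains at most $Z=|\mathcal R|\,kn(n+Q)$ runs of Extend and direct labelings. Take $H=\lceil8\eta^{-2}\ln(2nZ/\delta)\rceil$.

Level-1 labels are valid by construction. Refresh at level $l\ge2$ uses only tables of level $l-1$, which are already up to date, and $R_{l-1}=2R_l$. By Lemma 5.1, it writes $(R_l,U_l)$-labels unless Extend fails. Changing $x_i$ does not affect the validity of entries that do not involve $i$. So all tables are valid until the first failure, and by Lemma 5.3 a failure occurs with probability at most $\delta/2$. In the absence of a failure, every query obtains an $(r,Cr)$-label at every radius $r$.

*The tests are sound.* At most $ZH$ tests are created. Those created for radius $r$ have $\rho\le2^kr$ and are used only at that radius.

Let $V$ be the set of differences of vectors in the input sequence. It is fixed in advance and has size at most $(n+Q)^2$. Each test uses fresh randomness, so Lemma 3.3 applies conditionally on everything preceding its creation. Take $s=O(4^k\eta^{-4}\log(ZH(n+Q)/\delta))$. Then, with probability $1-\delta/2$, every test at radius $r$ satisfies
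$$L(y)\le\|y\|+\eta r\qquad\text{for all }y\in V.$$

*The answers are accurate.* Assume both events and let $y=q-x_i$. A Near label at radius $r$ implies $\|y\|\le Cr$. A test label implies $\|y\|\ge(1-\eta)r$. In particular, the largest radius has label Near, so $r_i$ exists.

The smallest radius satisfies $Cr<1$. If $y=0$, every label is Near and the answer is $0$. Otherwise $1\le\|y\|\le Cr_i$, so the answer is $Cr_i$ and $r_i$ is not the smallest radius. The preceding radius has a test label, which gives $\|y\|\ge(1-\eta)r_i/(1+\eta)$. Now apply (5). ∎

## 6 Conclusion

Monotonicity alone suffices to estimate all distances from a query with polylogarithmic work per point, and $3$ is the exact threshold for doing so with black-box access. For arbitrary norms, constant approximation costs at most an arbitrarily small power of $d$ per point. Two questions remain.

- Can approximation $3+\epsilon$ for monotone norms be combined with update time $\tilde O(d)$ and query time $\tilde O(n+d)$?
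- Can the approximation in Theorem 1.4 be made linear in $k$, or independent of $k$?

# Appendix

**Roadmap.** Section A states the published tools we use. Section B gives the general form of the main result. Sections C and D prove Theorems 1.3 and 1.4.

## A Preliminaries

**Fact A.1 ([Hoe63]).** The average of $s$ independent variables in $[0,b]$ exceeds its expectation by more than $u$ with probability at most $e^{-2su^2/b^2}$. The same bound holds for the lower tail, and for uniform sampling without replacement.

**Fact A.2 ([Mas90]).** For $J$ independent samples from a distribution on $\mathbb R$, the empirical and true distribution functions differ somewhere by more than $u$ with probability at most $2e^{-2Ju^2}$.

**Fact A.3 ([Ach03], with polarization).** Let $\Pi$ be a random sign matrix with $K=O(\xi^{-2}\log(1/\delta'))$ rows, scaled by $K^{-1/2}$. For fixed $g$ and $y$, with probability $1-\delta'$,
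$$|\langle\Pi g,\Pi y\rangle-\langle g,y\rangle|\le\xi\|g\|_2\|y\|_2.$$

**Fact A.4 (Ellipsoid method, [GLS88, Chapter 4]).** Let a convex body in $\mathbb R^d$ be given by a weak membership oracle, together with a ball inside it and a ball containing it. There are deterministic algorithms that do the following:

1. find concentric, homothetic ellipsoids inside and outside the body, with ratio $O(d^{3/2})$;
2. minimize over the body, to a prescribed accuracy, a convex function given by its values;
3. decide weak membership in the polar body, when the inner ball is centered at the origin.

Their cost is polynomial in $d$ and in the logarithms of the radius and accuracy parameters.

## B Formal Main Result

**Theorem B.1.** *Let $\|\cdot\|$ be any monotone norm and let $m\in[n]$. In the model of Section 1 there is a $(2^{k+1}-1+\epsilon)$-approximate distance oracle with space $\tilde O(nd+nm)$ and these worst-case costs:*

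- *Init takes $\tilde O(n(m^{1/k}\tau+m))$ time.*
- *Update takes $\tilde O(m^{1/k}\tau+m)$ time.*
- *Query$(q,S)$ makes $\tilde O(b)$ calls and takes $\tilde O(b\tau+|S|)$ time, where $b=\min\{|S|,\lceil n/m\rceil\}$.*

*Proof.* Combine Lemmas 4.2, 4.3 and 5.4. ∎

The choice $m=\min\{n,d\}$ gives Theorem 1.2. The choice $m=n$ gives $\tilde O(1)$ calls per query.

## C Lower Bound

We prove Theorem 1.3. The coordinates of the points come from the standard $1$-versus-$3$ gadget for $\ell_\infty$ [Ind01]. We add a hidden term to the norm, and show that one call can check only a constant number of its possible locations.

**The instance.** Choose $\xi\in(0,1/2)$ with $c(1+7\xi)<3$. Put
$$b=\lceil2/\xi\rceil,\qquad\sigma=\xi^2/(4b),\qquad p=\lfloor\sigma d\rfloor.$$
Take $\beta\le1/(4b)$ sufficiently small in terms of $\xi$.

Fix sets $S_1,\dots,S_n\subseteq[d]$ of size $p$ whose pairwise intersections have size at most $2\sigma p$. They exist because, by Fact A.1, random sets violate this with probability at most $n^2e^{-2\sigma^2p}<1$.

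Let $W$ contain each coordinate independently with probability $\xi$, and put $T_i=S_i\cap W$. Let $\mathcal G$ be the event that $\xi p/2\le|T_i|\le2\xi p$ for all $i$. It fails with probability at most $2ne^{-\xi^2p/2}=o(1)$. The data and the query are
$$x_i=2\cdot\mathbf 1_{S_i},\qquad q=\mathbf 1_{[d]}-2\cdot\mathbf 1_W.$$

Let $\mathrm{top}(z)$ be the average of the $p$ largest entries of $|z|$. Let $\mu_i(z)$ be the average of $|z|$ over $T_i$, or $0$ if $T_i$ is empty. Define the monotone norms
$$N_0(z)=\mathrm{top}(z)+\xi\|z\|_\infty,\qquad N_i(z)=\max\{N_0(z),\mu_i(z)\}.$$
Each can be evaluated in $O(d)$ time, and all nonzero distances in the instance lie in $[1,5]$.

The vector $|q-x_i|$ equals $3$ on $T_i$ and $1$ elsewhere. On $\mathcal G$ we therefore have
$$N_0(q-x_i)\le1+7\xi,\qquad N_i(q-x_i)\ge3.\tag{6}$$

Say that $z$ *exposes* $i$ if $\mu_i(z)>N_0(z)$. If it does not, then $N_i(z)=N_0(z)$. Since $N_i\ge N_0$, every subgradient of $N_0$ at $z$ is then a subgradient of $N_i$. We let the two black boxes give identical replies at all such $z$.

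**Lemma C.1.** *For fixed $z$ and $i$, the probability that $\mathcal G$ holds and $z$ exposes $i$ is at most $e^{-\xi^3p}$.*

*Proof.* Condition on a value of $|T_i|$ that is at least $\xi p/2$. Then $T_i$ is a uniform subset of $S_i$ of that size. The mean of $|z|$ over $S_i$ is at most $\mathrm{top}(z)$. Exposure thus requires a deviation of more than $\xi\|z\|_\infty$, and Fact A.1 applies. ∎

**Lemma C.2.** *On $\mathcal G$, every vector exposes fewer than $b$ indices.*

*Proof.* Let $E\subseteq[n]$ have size $b$. Call a coordinate *shared* if it lies in at least two of the sets $T_i$ with $i\in E$. The shared fraction of each such $T_i$ is at most $2b\sigma p/(\xi p/2)=\xi$. So shared coordinates contribute at most $\xi\|z\|_\infty$ to $\frac1b\sum_{i\in E}\mu_i(z)$.

Every other coordinate has weight at most $2/(b\xi p)\le1/p$ in this average, and the weights sum to at most $1$. These coordinates therefore contribute at most $\mathrm{top}(z)$. The average is at most $N_0(z)$, so some $i\in E$ is not exposed. ∎

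*Proof of Theorem 1.3.* Suppose every query makes fewer than $\beta n$ calls. Draw $W$ and an independent uniform index $I\in[n]$. Run the algorithm with $N_0$ and with $N_I$, using the same coins.

Consider the run with $N_0$. Its preprocessing calls are independent of $(W,I)$, and its query calls are independent of $I$. By the two lemmas, the probability that $\mathcal G$ holds and no call exposes $I$ is at least
$$1-o(1)-e^{\beta d}e^{-\xi^3p}-\beta b>2/3.$$
On this event the two runs give the same answer, and by (6) it cannot be correct for both norms. But each run is correct with probability at least $2/3$, so both are correct with probability at least $1/3$. These two events are disjoint and their probabilities sum to more than $1$, a contradiction. ∎

## D Arbitrary Norms

We prove Theorem 1.4 by moving in $k$ steps from a Euclidean norm to the given one. Interpolation with a Euclidean norm was used for nearest neighbor search in [ANN+18]. Our intermediate norms are the classical $K$-functionals of real interpolation.

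**A chain of norms.** By Fact A.4, a linear change of coordinates ensures
$$\|v\|_2/\kappa\le\|v\|\le\|v\|_2,\qquad1\le\kappa=O(d^{3/2}).$$
Here the ellipsoids can be moved to the origin because the unit ball is centrally symmetric. Put $\rho=\kappa^{1/k}$ and $\lambda_l=\kappa/\rho^l$. For $0\le l\le k$, define the norm
$$P_l(v)=\min_y\Big(\|v-y\|+\frac{\|y\|_2}{\lambda_l}\Big)=\max\Big\{\langle g,v\rangle:\ \|g\|_*\le1,\ \|g\|_2\le\frac1{\lambda_l}\Big\},$$
where $\|\cdot\|_*$ is the dual norm and the equality is convex duality. We have $P_l\le\|\cdot\|$, $P_0=\|\cdot\|_2/\kappa$ and $P_k=\|\cdot\|$.

Fact A.4 solves both programs to any prescribed additive accuracy. A slight shrinking makes the dual solution exactly feasible.

Let $c_0=2$ and $c_{l+1}=4c_l+12$, so that $c_k=6\cdot4^k-4$. We use as radii all powers of two from one below $1/c_k$ to one above $\Phi$. Fix a radius and rescale the points so that it equals $1$.

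Choose $D=\mathrm{poly}(d)$ so that $\tilde O(D)$ time suffices to solve either program to accuracy $1$, to change coordinates, and to apply the matrix $\Pi$ below. Split the points into $\lceil n/m\rceil$ blocks of size at most $m=\min\{n,D\}$.

**Preprocessing.** Draw $\Pi$ as in Fact A.3 with $\xi=1/(2\rho)$, so that $K=\tilde O(d^{3/k})$. Store each $x_i$ and $\Pi x_i$. For each $l\in[k]$ and each unordered pair $\{i,j\}$ in a block, compute a vector $g^l_{ij}$ that is feasible for the dual program of $P_l$ and satisfies
$$|\langle g^l_{ij},x_i-x_j\rangle|\ge P_l(x_i-x_j)-1.$$
Store $\Pi g^l_{ij}$ and the inner products of $g^l_{ij}$ with all points of the block.

All solvers are deterministic. Every vector that we project is therefore determined by the input, a radius, a level and at most two indices. By a union bound, we may assume that Fact A.3 holds for every pair of these vectors.

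**Lemma D.1.** *With high probability, in $\tilde O(D+mK)$ time we can find subsets $A_0\supseteq\dots\supseteq A_k$ of a block such that:*

- *$P_l(q-x_i)\le c_l$ for all $i\in A_l$;*
- *$\|q-x_i\|>1$ for all indices $i$ of the block outside $A_l$.*

*Proof.* Let $A_0$ consist of the $i$ with $\|\Pi(q-x_i)\|_2^2\le2\kappa^2$. Squared lengths are preserved within a factor $1\pm1/2$, so both properties hold for $l=0$.

Suppose $A_l$ has been found and is nonempty, and put $E=c_l+1$. Choose any $a\in A_l$, and compute $y$ with
$$\|q-x_a-y\|+\|y\|_2/\lambda_l\le E.$$
Compute $\Pi y$. For any stored $g=g^{l+1}_{ij}$, we can now evaluate
$$e_{ij}=\langle g,x_a\rangle+\langle\Pi g,\Pi y\rangle$$
in $O(K)$ time. Since $\|g\|_*\le1$ and $\|g\|_2\le\rho/\lambda_l$,
$$|e_{ij}-\langle g,q\rangle|\le\|q-x_a-y\|+\frac{\|g\|_2\|y\|_2}{2\rho}\le E.\tag{7}$$

Call $\{i,j\}$ *close* if $i=j$ or $|\langle g,x_i-x_j\rangle|\le2E+2$. A close pair satisfies $P_{l+1}(x_i-x_j)\le2E+3$.

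Initially every index of $A_l$ is unresolved. In each round, choose a uniformly random unresolved index $j$, and compute a number $v$ with
$$P_{l+1}(q-x_j)\le v\le P_{l+1}(q-x_j)+1.$$
Process every unresolved $i$ as follows.

1. If $\{i,j\}$ is close and $v>2E+5$, discard $i$. In this case $\|q-x_i\|\ge P_{l+1}(q-x_i)>1$.
2. If $\{i,j\}$ is close and $v\le2E+5$, put $i$ in $A_{l+1}$. In this case $P_{l+1}(q-x_i)\le4E+8=c_{l+1}$.
3. If $\{i,j\}$ is not close and $|e_{ij}-\langle g,x_i\rangle|>E+1$, discard $i$. By (7), $\|q-x_i\|\ge|\langle g,q-x_i\rangle|>1$.

If a pair is not close, then $\langle g,x_i\rangle$ and $\langle g,x_j\rangle$ cannot both lie within $E+1$ of $e_{ij}$. So for every pair, choosing $j$ resolves $i$, or choosing $i$ resolves $j$. Each round thus resolves at least half of the unresolved indices in expectation, and $\tilde O(1)$ rounds suffice with high probability. A round takes $\tilde O(D+mK)$ time. ∎

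*Proof of Theorem 1.4.* Apply Lemma D.1 to every block and radius, with failure probabilities summing to at most $\delta$ over all queries. At radius $r$, an index in $A_k$ has $\|q-x_i\|\le c_kr$, and every other index has $\|q-x_i\|>r$.

For each $i$, take the least $r$ at which $i\in A_k$. The largest radius qualifies, so this $r$ exists. If $c_kr<1$, the distance is $0$ and we return $0$. Otherwise we return $c_kr$. In that case $i$ was discarded at radius $r/2$, so the approximation is at most $2c_k\le12\cdot4^k$.

The query time is $\tilde O(\lceil n/m\rceil(D+mK))=\tilde O(D+nd^{3/k})$. Each block takes $\tilde O(m^2D+m^3d)$ time and space to preprocess, for a total of $\tilde O(n\cdot\mathrm{poly}(d))$. ∎
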